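# A strongly polynomial near-linear time algorithm for the maximum preflow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Orlin showed that the pseudoflow algorithm solves the maximum preflow problem, and with it the maximum flow and minimum cut problems, in $O(nm\log(n^2/m))$ time. The best published strongly polynomial bound for general networks is $O(nm)$. Here we solve these problems for arbitrary real capacities in $O(m\log^{O(1)}n)$ expected time. The algorithm is randomized, its answer is always correct, and it only adds, subtracts and compares capacities. Like the pseudoflow algorithm, it merges branches that hold their excess at the root, but it selects merger arcs by a different method. It also solves, with high probability, feasible minimum cost flow problems with real capacities and supplies and integer costs of magnitude at most $C$ in $O(m\log^{O(1)}(mC))$ time. The exponents of the logarithms are very large.

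**Keywords:** Maximum flow, minimum cut, maximum preflow, strongly polynomial algorithm, randomized algorithm.

## 1 Introduction

In the *maximum preflow* problem, the nodes of a directed capacitated network have nonnegative supplies, and as much of the supply as possible is to be brought to a sink. The *maximum flow* and *minimum cut* problems reduce to at most two instances of it. Hochbaum and Orlin [13] proved that Hochbaum's pseudoflow algorithm [12] solves it in $O(nm\log(n^2/m))$ time on a network with $n$ nodes and $m$ arcs. This is also the bound of Goldberg and Tarjan [11].

These bounds are strongly polynomial: the number of arithmetic operations does not depend on the capacities. Orlin [19], together with King et al. [16], improved them to $O(nm)$, and Cheriyan et al. [5] obtained $O(n^3/\log n)$ for dense networks. Dadush et al. [6] gave faster algorithms for networks with few capacitated arcs or small treewidth. They list a bound of $O((nm)^{1-\varepsilon})$ for general networks as a long-standing open problem; see also [14].

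Much faster algorithms are known for integer capacities bounded by a polynomial in $n$. Chen et al. [4] obtained $m^{1+o(1)}$ time, and Wice [22] recently obtained $O(m\log^{O(1)}n)$ expected time. The running times of these algorithms grow with the number of bits of the capacities.

We show here that the maximum preflow problem with arbitrary real capacities can be solved in $O(m\log^{O(1)}n)$ expected time (Theorem 6.2). The algorithm always returns a basic maximum preflow in the sense of [13]. We also obtain a near-linear bound, with a small probability of error, for minimum cost flow with real capacities and polynomially bounded integer costs (Theorem 6.3). The algorithm is not an implementation of the label-based pseudoflow algorithm, and its logarithmic factors rule out practical use. It calls no other flow algorithm, and the only advanced data structure it needs is dynamic trees [21].

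After a random perturbation, the problem becomes a transshipment problem whose unique optimal solution lies on a forest. The algorithm discovers arcs of this forest one at a time and merges the branches that they join. The main difficulty is the one isolated in [6, 19]. At any scale of the data only a few nodes may have significant excess, but they are connected through a large network, which must not be searched again at every scale.

We therefore maintain, across all scales, a hierarchy of auxiliary edges called *springs* that summarize paths. A spring has its own capacity, so it survives when the paths behind it change. That capacity is obtained by a lottery and is justified only in expectation. This suffices, because the analysis compares the run with a single optimal dual solution.

Several ingredients come from earlier work:

- Contracting arcs known to carry flow, with each node active during logarithmically many scales, follows Orlin [18]. The perturbation is the isolation technique of [17], applied to flows in [9].
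- Pushing around cycles to reduce a quadratic energy is from Kelner et al. [15]. Dynamic searches for such cycles underlie [3, 4]. Lengthening overused edges follows Garg and Könemann [10].
- The pivots of Section 4.1 adapt those of Andoni et al. [2], and the routing to them adapts the oblivious routing of Rozhoň et al. [20].
- The doubly exponential tiers of Section 4.3 are modeled on Forster et al. [8].

Section 2 gives definitions and the reduction to transshipment. Section 3 presents the algorithm. Section 4 describes how the hierarchy is maintained, and Section 5 how the excess is sent through it. Section 6 establishes correctness and complexity.

## 2 Definitions and preliminaries

Let $G=(V,A)$ be a connected network without parallel arcs and with finite real capacities $u_{ij}\ge0$. In the maximum preflow problem there is a sink $t$ with no outgoing arcs, and every other node has a supply $b(i)\ge0$. A *preflow* $x$ satisfies $0\le x\le u$ and leaves a nonnegative excess $b(i)+\text{inflow}(i)-\text{outflow}(i)$ at each $i\neq t$. It is *maximum* if it maximizes the flow into $t$. It is *basic* if the arcs with $0<x_{ij}<u_{ij}$ form a forest in which each tree has at most one node that is $t$ or has positive excess.

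Real numbers may be added, subtracted and compared in unit time. All other computation is on numbers with polylogarithmically many bits, and random bits are available.

A *flow* $\xi$ on a set of directed edges may have entries of either sign. Its *divergence* $\operatorname{div}\xi(v)$ is the outflow minus the inflow at $v$. A *circulation* has zero divergence.

A *transshipment problem* consists of a connected uncapacitated network without directed cycles, real supplies $b$, and integer costs $c$. The goal is a cheapest $x\ge0$ with $\operatorname{div}x=b$. We assume that it is feasible.

**Lemma 2.1** *A feasible minimum cost flow problem with $m$ arcs, finite real capacities and integer costs of magnitude at most $C$, where $C\ge1$, can be converted in near-linear time into a transshipment problem with $O(m)$ nodes and arcs and costs of magnitude $O(m^2C)$. Every optimal solution of the latter gives an optimal solution of the former. With probability at least $7/8$, the latter has a unique optimal solution.*

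**Proof:** We use the standard transformation [1]. Replace each arc $(i,j)$ by a node $v$ of supply $-u_{ij}$, an arc $(i,v)$ of cost $c_{ij}$ and an arc $(j,v)$ of cost $0$, and add $u_{ij}$ to the supply of $j$. Let the result have $n'$ nodes and $m'$ arcs. Multiply all costs by $8m'(n'+1)$, and add to each an independent uniform integer from $\{1,\dots,8m'\}$. A simple residual cycle of negative cost remains negative, so new optima are old optima.

Call an arc *ambiguous* if it has zero flow in one optimal solution and positive flow in another. With the other costs fixed, an arc is ambiguous for at most one value of its own cost. So with probability at least $7/8$ no arc is ambiguous, and all optimal solutions have the same support. The optimum is then unique: otherwise the line through two optima would leave the bounded feasible region at an optimum with smaller support. ■

From now until Theorem 6.1, $n$, $m$ and $C$ refer to a transshipment problem with a unique optimal solution $x^*$. Its support $F^*$ is a forest, since the flow on an undirected cycle in $F^*$ could be changed in both directions.

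**Lemma 2.2** *There are potentials $\pi$ with values in $[-n(C+1),0]$ such that the reduced cost $\bar c_{uv}=c_{uv}+\pi(u)-\pi(v)$ is $0$ on $F^*$ and at least $1/n$ on all other arcs.*

**Proof:** By uniqueness and integrality, a simple residual cycle that uses an arc outside $F^*$ costs at least $1$. Lowering the costs of these arcs by $1/n$ therefore creates no negative cycle. Let $\pi(v)$ be the least lowered cost of a residual path, possibly empty, that ends at $v$. ■

The potentials $\pi$ appear only in the analysis.

**Parameters.** Logarithms are to base 2, and $N_0$ is a sufficiently large absolute constant. Let $N$ be the least power of two that is at least $\max\{N_0,(n+m+C)^2\}$. Let $d_0=64$ and $d_{i+1}=\lceil d_i^{5/4}\rceil$. Let $I=O(\log\log N)$ be the first index with $d_I\ge N$. Put $M=2^{13}$, and let $\ell$ be the least power of two that is at least $M^{3I+4}+100\log^2N$. Thus $\ell=\log^{O(1)}N$. Define

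$$\gamma=\ell^3,\qquad D=\ell^{12},\qquad w=\ell^{34},\qquad h=\ell^{37},\qquad L=h^8,\qquad S_j=\ell^{10+17j}.$$

Let $J\le\log N$ be the least integer with $w^J\ge N$. We take $N_0$ so large that each fixed power of $\ell$ occurring below is at most $N^{1/4}$. In particular, $S_J\le N$.

## 3 The merger algorithm

In this section we define springs and the lottery that creates them, and then state the algorithm. The flows on springs serve only to select merger arcs and never enter the output.

### 3.1 Springs

The algorithm maintains growing sets $V=V_0=V_1\supseteq V_2\supseteq\dots\supseteq V_{J+1}$. A fixed node $o$ belongs to all of them, and initially $V_j=\{o\}$ for $j\ge2$. The nodes of $V_{j+1}$ are the *pivots* of level $j$. To *promote* a node of $V_j$ is to add it to $V_{j+1}$.

A *spring* $f$ of level $j\le J$ is a directed edge between two nodes of $V_j$. It has a *length* $\lambda_f>0$, a *strength* $\sigma_f$, an integer *cost* $c_f$, and a flow $z_f$ of either sign, initially $0$. Define its *capacity* and its *marginal cost* by

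$$\kappa_f=\sigma_f/\lambda_f,\qquad g_f=c_f+\lambda_f^2z_f .$$

Let $\delta_f$ be the largest power of two not exceeding $1/\lambda_f$. Walks may traverse a spring backwards, with the sign of its cost reversed. For a flow $\xi$ on springs, write

$$\lambda(\xi)=\sum_f\lambda_f|\xi_f|,\qquad g(\xi)=\sum_f g_f\xi_f .$$

A spring is *live* until it is *retired*. On retirement its flow is frozen, and it is replaced by a *successor* with the same ends, level and cost. A spring that is not a successor is an *original*, and it begins a *lineage*. If the original has length $\lambda^0$ and strength $\sigma^0$, then the $i$th member of the lineage, for $i\ge2$, has length $i\lambda^0$ and strength $\sigma^0/\ell$. Original lengths are always powers of two.

Two kinds of originals are created directly.

1. Each arc $a$ of the network has a lineage of level $0$, parallel to $a$, with cost $c_a$ and original strength $S_0$. Its live member is the *gauge* of $a$. The first original has length $N^3$. When the algorithm starts a new gauge lineage for $a$, the old one stays in place but no longer provides the gauge.
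2. For $1\le j\le J$, each node $v\ne o$ receives, on entering $V_j$, a *default spring* $(v,o)$ of level $j$, length $N^3$, strength $S_j$ and cost $0$.

### 3.2 Purchases

All other originals are *purchased*. A *group* is a nonempty set of parallel live springs with the same cost and capacity. A purchase proposes a set of new springs. Each of them comes with a walk between its ends through distinct groups, and its cost is the cost of that walk. Different groups in one purchase are disjoint. The *demand* on a group $\mathcal G$ is

$$\mu_{\mathcal G}=4\,\frac{\text{total capacity of the proposed springs whose walks use }\mathcal G}{\text{total capacity of }\mathcal G}.$$

Let $p=1/\max\{1,\max_{\mathcal G}\mu_{\mathcal G}\}$. With probability $p$ the purchase *succeeds*, and all proposed springs are created. Independently, each group $\mathcal G$ is retired entirely with probability $p\mu_{\mathcal G}$.

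Put $\bar c_f=c_f+\pi(u)-\pi(v)$ for $f=(u,v)$. The *exposure* of $f$ is $|\bar c_f|\kappa_f$.

**Lemma 3.1** *Every purchase has the following properties.*

*(i) If it does not succeed, it retires a group.*

*(ii) The expected exposure created is at most $1/4$ of the expected exposure retired.*

*(iii) In expectation, retirements can be charged to the springs created: a new spring $f$ is charged $4\kappa_f/\kappa_{f'}$ retirements for each group on its walk, where $f'$ is a member of that group.*

**Proof:** If $p<1$, some group has $p\mu_{\mathcal G}=1$, which gives (i). The reduced cost of a proposed spring is the signed sum of the reduced costs on its walk. The triangle inequality and the definition of $\mu_{\mathcal G}$ give (ii). For (iii), expand the expected number $p\mu_{\mathcal G}|\mathcal G|$ of retirements in $\mathcal G$. ■

### 3.3 Branches, stages and the main loop

The algorithm maintains a forest $T$ of *merged* arcs, initially empty. Its components are *branches*. The total supply of a branch is held at its root $v$ as the *excess* $e(v)$.

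The run is divided into *stages*. Let $\Delta=\sum_v|e(v)|$ at the start of a stage. The stage ends as soon as mergers reduce this sum to $\Delta/2$ or less. Throughout the stage we use a fixed integer vector $\beta$. It is obtained by truncating $N^{11}e/\Delta$ toward zero and then adjusting $\beta(o)$ so that the entries sum to zero. Thus

$$\beta\ne0,\qquad \|\beta-N^{11}e/\Delta\|_1\le2n .\tag{1}$$

Let $k$ be the size of the support of $\beta$, rounded up to a power of two.

A branch contributes to this support only if $\Delta/N^{11}\le|e(v)|\le\Delta$, and hence in $O(\log N)$ stages. Fewer than $2n$ branches ever exist, and there are at most $n$ stages. Therefore

$$\sum_{\text{stages}}k=O(n\log N).\tag{2}$$

The support is read from a heap. Each entry is computed with $O(\log N)$ doublings, subtractions and comparisons.

The procedure Repair (Section 4) maintains for every live spring $f$ a *test circulation* $Z_f$ on live springs, with $\lambda(Z_f)\le\gamma\lambda_f$. The procedure Route (Section 5) sends $\beta$ through the springs. Each arc $a$ has a counter $y_a$, initially $0$.

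```
The Merger Algorithm
begin
  while (some root has nonzero excess) do
    execute the first of the following that applies:
    {Break}  some live f has λ_f |z_f| ≥ σ_f:  retire f;
    {Repair} some test circulation is incomplete:
             perform one action of Section 4;
    {Push}   some live f has |g(Z_f)| ≥ 4γλ_f:
             z := z − sign(g(Z_f)) (δ_f/γ) Z_f;
    {Feed}   the gauge f of an unmerged arc a has λ_f z_f > −24γ:
             z_f := z_f − δ_f;  y_a := y_a + δ_f;
             let λ⁰ be the original length of the lineage of f;
             if (y_a has grown by at least 32 S_0/λ⁰
                 since this lineage began) then
               if (λ⁰ > 2/N³) then start a gauge lineage of length λ⁰/2;
               else merge a, and start a gauge lineage of length 1/N⁷;
             end if
    {Route}  call Route;
  end while
  output the flow on T with divergence b;
end
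```

An iteration is called a *step*. The run *fails* if it reaches step $N$, if a merger would close a cycle, or if a node is promoted to $V_{J+1}$. A lineage therefore has at most $N$ members.

No step changes $\lambda_fz_f$ by more than $1$, so $|z_f|\le2\kappa_f$ for all springs. When Route is called, none of the other four operations applies. We then say that the system is *at rest*.

## 4 Maintaining the test circulations

For $j\ge1$, the purchased springs of level $j$ are of two kinds. *Anchors* keep every node close to a pivot. *Links* represent paths of level $j-1$. These names apply to originals only.

We will check in Section 4.4 that all lengths lie in $[N^{-7-J},N^{2J+4}]$. A *scale* is a power of two in $[N^{-8-J},N^{2J+5}]$. There are at most $\ell$ scales.

### 4.1 Routing to the pivots

Fix a level $j\ge1$, and consider its live springs. A nonpivot is promoted as soon as $h$ springs of level $j$ incident to it have been created. Nonpivots thus have degree less than $h$.

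Contract the pivots into one node $*$, and let $d$ denote distance in the resulting undirected graph. Put $r(v)=d(v,*)$. The default springs ensure that $r(v)\le N^4$. For each pair $x,x'$ let $P_{xx'}$ be a shortest path, with ties broken lexicographically. We regard it as a unit flow on the uncontracted springs.

For a scale $s$, let $H_s(v,x)=\max\{0,1-d(v,x)/s\}^{\ell}$. Normalize $H_s(v,\cdot)$ to a probability distribution, round its entries down to multiples of $2^{-\ell}$, and put the remainder on $v$. Call the result $\hat p_s(v)$. Let $p_s(v)$ be the mixture of $\hat p_s(v)$ and the point mass at $*$, where the latter has weight

$$\theta_s(v)=\min\{1,\max\{0,2-r(v)/s\}\}.$$

At the smallest scale $p_s(v)$ is concentrated on $v$, and at $s=N^4$ it is concentrated on $*$. Define

$$Q_v=\sum_{s<N^4}\ \sum_{x,x'}p_s(v,x)\,p_{2s}(v,x')\,P_{xx'} .$$

The sum telescopes, so $Q_v$ sends one unit from $v$ to the pivots. For a pivot, $Q_v=0$. At level $0$ every node is a pivot, and we put $Q_v=0$.

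**Lemma 4.1** *$\lambda(Q_u-Q_v)\le120\ell^2d(u,v)$.*

**Proof:** Assume $d(u,v)>0$. Fix $s$ and put $\varepsilon=d(u,v)/s$. Write $H_s(u,x)=a_x^\ell$ and $H_s(v,x)=(a'_x)^\ell$. Then $|a_x-a'_x|\le\varepsilon$. Since $a_u=1$,

$$\sum_xa_x^{\ell-1}\le2\sum_xa_x^\ell+n2^{1-\ell}\le3\sum_xa_x^\ell,$$

and likewise for $a'$. Hence

$$\|H_s(u,\cdot)-H_s(v,\cdot)\|_1\le6\ell\varepsilon\max\{\|H_s(u,\cdot)\|_1,\|H_s(v,\cdot)\|_1\}.$$

The normalized vectors therefore differ by at most $12\ell\varepsilon$. Rounding adds at most $4n2^{-\ell}\le\varepsilon$, and the mixture adds at most $2\varepsilon$. So $\|p_s(u)-p_s(v)\|_1\le13\ell\varepsilon$.

The coefficients of scale $s$ in $Q_u$ and $Q_v$ thus differ by at most $20\ell\varepsilon$ in total. The support of $p_s(v)$ lies within $2s$ of $v$, so all paths involved have length at most $6s$. Each scale contributes at most $120\ell\,d(u,v)$. ■

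A path is *inner* if it contains no pivot. The *region* $B(v)$ of a nonpivot $v$ consists of the nodes joined to $v$ by an inner path of length at most $3r(v)$.

If $p_s(v,x)>0$, then $d(v,x)\le r(v)$. Every path used in $Q_v$ therefore has length at most $2r(v)$, and all its nonpivots lie in $B(v)$. Thus $r(v)$, $B(v)$ and $Q_v$ are determined by the springs incident to $B(v)$ and by which of their ends are pivots.

A nonpivot is initially *unsettled*. A settled node $v$ becomes unsettled again when a spring incident to $B(v)$ is created or retired, or when an end of such a spring is promoted. Repair treats an unsettled node as follows. Below, all groups are single springs.

```
procedure Settle(v)
begin
  find the h other nonpivots nearest to v along inner paths;
  let ρ be the distance to the last one (∞ if there are fewer than h);
  if (ρ > 12 r(v)) then compute B(v) and Q_v, and declare v settled;
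  else
    let s be the power of two with s < min{ρ, r(v)} ≤ 2s;
    if (one of the h nodes has a live primary anchor of length s) then
      purchase a secondary anchor of length s from v to the pivot of
      that anchor, along the inner path and the anchor;
    else
      purchase a primary anchor of length s from each of the h nodes
      to v, along the inner paths; on success, promote v;
    end if
  end if
end
```

The search determines $\min\{\rho,r(v)\}$, which is all that the test needs. A call takes $\ell^{O(1)}$ time. The inner paths used in a purchase have length at most $24s$. Primary anchors have strength $S_j/(\ell M^{3I+3})$, and secondary anchors have strength $S_j/(\ell M^{3I+4})$.

**Lemma 4.2** *For a settled node $v$, $|B(v)|\le h$, and $Q_v$ uses fewer than $h^2$ springs. Each node lies in the regions of at most $h\ell$ settled nodes.*

**Proof:** The first statement follows from the test in Settle and the degree bound.

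For the second, fix a node $x$ and a scale $s$. Consider the settled nodes $v$ with $x\in B(v)$ and $s\le r(v)<2s$. Let $v'$ be the one settled last. None of their regions has changed since that time, so all of them were then joined to $v'$ by inner paths of length at most $12s\le12r(v')$. There are therefore at most $h$ of them. ■

### 4.2 The test circulation of a spring

Let $f=(u,v)$ be a live spring of level $j\ge0$ whose ends are pivots or settled. Let $\chi_f$ be the unit flow on $f$, and put

$$F_f=\chi_f+Q_v-Q_u .$$

This flow has divergence only at pivots. By Lemma 4.1, $\lambda(F_f)\le\gamma\lambda_f/2$.

Decompose $F_f$ without cancellation into cycles and simple paths between distinct pivots. There are at most $2h^2+1$ of them. Each path $P$ is submitted to level $j+1$ as a *request*. Its *answer* is a walk of links of level $j+1$ with the same ends and with length at most $\lambda(P)/D$. Let $A_f$ be the sum of the answers, each multiplied by the amount on its path. Define

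$$Z_f=F_f-A_f,\qquad\text{where }\lambda(A_f)\le\gamma\lambda_f/D .$$

Then $Z_f$ is a circulation and $\lambda(Z_f)\le\gamma\lambda_f$. Level $J$ has one pivot and submits no requests.

The circulation $Z_f$ is discarded, and its requests are withdrawn, when $f$ is retired or an end of $f$ is unsettled or promoted.

### 4.3 Answering requests

A request $P$ submitted to level $j$ is assigned the scale $s$ with

$$\lambda(P)/(2D\ell)<s\le\lambda(P)/(D\ell).$$

Each pair $(j,s)$ has a separate structure, all of whose links have length $s$. It has *tiers* $0,\dots,I$, with growing node sets $V_j=U_0\supseteq U_1\supseteq\dots\supseteq U_I$. Initially $U_i$ is empty for $i\ge1$.

Links are purchased in *bundles* of parallel springs. Tier $i$ has three types of bundle.

| Type | Ends | Number of links | Strength |
|---|---|---|---|
| cross | two nodes of $U_i$, one of which *owns* it | $d_i$ | $S_j/M^{3i}$ |
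| primary up | from $U_i$ to $U_{i+1}$ | $d_i^2$ | $S_j/M^{3i+1}$ |
| secondary up | from $U_i$ to $U_{i+1}$ | $d_i^2$ | $S_j/M^{3i+2}$ |

A link of tier $i$ is *full* once it has been taken $4^iL$ times by requests. It is *spent* if it is full or retired. Spent links leave their bundle, and a bundle is *open* while it is nonempty. A node of $U_i$ can *rise* if it belongs to $U_{i+1}$ or has an open up bundle of tier $i$.

A request starts at tier $0$. At tier $i$ it holds links that lead from the ends of $P$ to two nodes $v,v'\in U_i$. Repair advances it as follows. In these purchases a bundle on a walk counts as one group, and every other spring is a group by itself.

```
procedure Answer        {all bundles below are of tier i}
begin
  if (v = v') then the answer is complete;
  else if (an open cross bundle joins v and v') then
    take one of its links; the answer is complete;
  else if (both v and v' can rise) then
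    for each of them not in U_{i+1}, take a link of an open up bundle;
    move to tier i+1;
  else {say v cannot rise}
    if (v owns fewer than d_i open cross bundles) then
      purchase a cross bundle between v and v', owned by v,
      along the held links and P;
    else {these bundles lead to d_i distinct neighbors}
      if (one of the neighbors has an open primary bundle) then
        purchase a secondary bundle for v,
        along the cross bundle and that primary bundle;
      else
        purchase a primary bundle to v from each of the neighbors,
        along the cross bundles; on success, add v to U_{i+1};
      end if
    end if
  end if
end
```

When a held link of tier $i$ is retired, the request gives up its links of tiers $i$ and above and resumes at tier $i$.

Since $d_I>n$, no up bundle is purchased at tier $I$. An answer therefore has at most $2I+1\le\ell$ links, and its length is at most $\lambda(P)/D$.

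**Lemma 4.3** *If a structure has received $R$ requests and $X$ of its links have been retired, then it has purchased at most $16X+12R/L+6d_0^2|V_j|$ links.*

**Proof:** Let $X_i$ be the number of retired links of tier $i$. The number of times that requests take links at tier $i$ is at most

$$R+\sum_{i'\le i}4^{i'}LX_{i'},$$

and at most two links are taken each time. Dividing by $4^iL$ and summing over $i$ shows that at most $\frac83(R/L+X)$ links are full. So the number $E$ of spent links is at most $4X+3R/L$.

Let $E_i$ be the number of spent links of tier $i$. A node has at most one open primary bundle of tier $i$, so at most $|U_i|+E_i/d_i^2$ such bundles have been purchased. Every node of $U_{i+1}$ accounts for $d_i$ of them. Since $d_{i+1}^2\le d_i^3/2$,

$$d_{i+1}^2|U_{i+1}|\le\tfrac12\big(d_i^2|U_i|+E_i\big),\qquad\text{and hence}\qquad\sum_id_i^2|U_i|\le2d_0^2|V_j|+E .$$

A node of $U_i$ owns at most $d_i$ open cross bundles and has at most two open up bundles. The open bundles therefore contain at most $3\sum_id_i^2|U_i|$ links. All other purchased links are spent, so the total is at most $4E+6d_0^2|V_j|$. ■

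### 4.4 Properties of the hierarchy

We first check the ranges. Lengths at level $0$ lie in $[N^{-7},N^4]$. A link is at least $1/(2D\ell)$ times as long as the shortest spring on its request path, and at most $n$ times as long as the longest. An anchor is at least $1/24$ times as long as some spring between nonpivots, and is shorter than $N^4$. A successor is at most $N$ times as long as its original. The stated range follows by induction on the level.

All strengths at level $j$ lie in $[S_j/\ell^3,S_j]$. Costs grow by a factor of $N^{O(1)}$ per level, so they have $\ell^{O(1)}$ bits.

**Lemma 4.4** *Suppose that the system is at rest.*

*(i) Every circulation $\xi$ on live springs satisfies $|g(\xi)|\le8\gamma\lambda(\xi)$.*

*(ii) Let $\xi$ be a flow on live springs of levels below $j$, where $1\le j\le J$, and let its divergence $\beta'$ be supported on $V_j$. Then, with the flows $Q_v$ of level $j$,*

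$$\lambda\Big(\sum_v\beta'(v)Q_v\Big)\le\frac{2\gamma^2}{D}\lambda(\xi).$$

**Proof:** Let $\xi_i$ be the part of $\xi$ at level $i$. Define $\xi'_0=\xi_0$ and

$$\xi'_{i+1}=\xi_{i+1}+\sum_f\xi'_{i,f}A_f .$$

We argue by induction over all levels $i$ in case (i), and over $i<j$ in case (ii). The flow $\xi'_i+\sum_{i'>i}\xi_{i'}$ has the same divergence as $\xi$. So $\operatorname{div}\xi'_i$ is supported on $V_{i+1}$, where the flows $Q_v$ of level $i$ vanish. Consequently

$$\sum_f\xi'_{i,f}F_f=\xi'_i-\sum_v\operatorname{div}\xi'_i(v)\,Q_v=\xi'_i .$$

This gives $\xi'_i=\sum_f\xi'_{i,f}(Z_f+A_f)$, which continues the induction. Moreover, $\lambda(\xi'_{i+1})\le\lambda(\xi_{i+1})+(\gamma/D)\lambda(\xi'_i)$. Hence $\sum_i\lambda(\xi'_i)\le2\lambda(\xi)$.

In case (i) we obtain $\xi=\sum_i\sum_f\xi'_{i,f}Z_f$, and $|g(Z_f)|<4\gamma\lambda_f$ at rest. In case (ii), $\xi'_j$ has divergence $\beta'$ and length at most $(2\gamma/D)\lambda(\xi)$. Also

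$$\sum_v\beta'(v)Q_v=\sum_{f=(u,v)}\xi'_{j,f}(Q_u-Q_v),$$

and Lemma 4.1 applies. ■

Let $X_j$ be the number of retirements at level $j$, and let $B_j$ be the number of springs purchased at that level. Let $K_j$ be the number of retirements at level $j$ that are not caused by purchases. Put $n_j=|V_j|-1$, and

$$Y_0=X_0+m\ell,\qquad Y_j=X_j+B_j+n_j\quad(1\le j\le J).$$

At most $Y_j$ springs of level $j$ are created. The *weight* of a retirement at level $j$ is $w^j$. Let

$$Y=\sum_jw^jY_j,\qquad K=\sum_jw^jK_j .$$

**Lemma 4.5** *At any stopping time of the run,*

$$\mathbb EY\le24\,\mathbb EK+(199/\ell)\,\mathbb EY+3w\ell^2(m+n).$$

*The total time of Repair is $\ell^{O(1)}Y$. Each test circulation contains $\ell^{O(1)}$ springs, and each spring lies in $\ell^{O(1)}$ test circulations.*

**Proof:** *Promotions.* For $j\ge1$, at most $2Y_j/h$ nodes are promoted because of their degree, and at most $B_j/h$ by Settle. Thus

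$$n_{j+1}\le3Y_j/h.\tag{3}$$

*Requests.* By Lemma 4.2, a creation, retirement or promotion at level $j$ unsettles at most $(h+1)h\ell$ nodes. Each of these has fewer than $h$ springs. So at most $h^4Y_j$ flows $F_f$ are constructed at level $j$, and they submit at most $h^7Y_j$ requests.

*Purchases.* A node has at most one live primary anchor of each scale. It also has at most one live secondary anchor of each scale, since it buys one only when $r(v)>s$. The number of anchors purchased is thus at most $2\ell n_j$ plus the number of anchors retired. If $n_j=0$, level $j$ has no springs; otherwise $|V_j|\le2n_j$. Summing Lemma 4.3 over the scales gives

$$B_j\le16X_j+\ell^2n_j+12Y_{j-1}/h .\tag{4}$$

*Retirements.* We apply Lemma 3.1(iii), first within a level. The walk of a link uses at most two groups of each greater strength, and these strengths increase by factors of $M$. So the link is charged at most $16/M$. The walk of an anchor has length at most $25s$. It consists of links, successors of links and, for a secondary anchor, one primary anchor. These are all at least $M$ times as strong as the new anchor, so the charge is at most $100/M$. Both charges are less than $1/64$.

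Across levels, only cross links are charged. Such a link of level $j+1$ is charged at most

$$4\cdot\frac{S_{j+1}}s\cdot\frac{\ell^3\lambda(P)}{S_j}\le8\ell^{33}$$

retirements at level $j$. With $B_0=B_{J+1}=Y_{J+1}=0$, we obtain

$$\mathbb EX_j\le\mathbb E\big[K_j+B_j/64+8\ell^{33}B_{j+1}\big].\tag{5}$$

For $j\ge1$, inequalities (4) and (5) give

$$\mathbb EY_j\le\mathbb E\big[24(K_j+8\ell^{33}Y_{j+1})+2\ell^2n_j+17Y_{j-1}/h\big].$$

For $j=0$, inequality (5) gives $\mathbb EY_0\le\mathbb E[K_0+8\ell^{33}Y_1]+m\ell$. Use (3) to bound $n_j$ for $j\ge2$, and use $n_1\le n$. Multiplying by $w^j$ and summing proves the inequality of the lemma.

*Time.* Calls that make no purchase take $\ell^{O(1)}$ time each, and their number is $\ell^{O(1)}Y$ by the counts above and in Lemma 4.3. A successful purchase is charged to the springs it creates. An unsuccessful purchase of anchors or of a cross bundle takes $\ell^{O(1)}$ time and retires a spring. An unsuccessful purchase of up bundles at tier $i$ takes $d_i\ell^{O(1)}$ time and closes a bundle that originally had at least $d_i$ links. The time for retirements themselves is charged to the springs retired.

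The last statement follows from Lemma 4.2 and the limit of $4^IL$ requests per link. ■

## 5 Routing the excess

We need a short flow on springs with divergence $\beta$. Computing one takes about $k$ operations, so it cannot be recomputed after every retirement. We therefore spread it over many lineages, so that one retirement lengthens it only slightly. In this section a flow assigned to a lineage is always carried by its live member.

A stage is divided into *attempts*. An attempt is abandoned once the retirements made since its start have total weight at least $\ell^3k$. It begins with the *budget* $\Theta=N^{16}$ and the *current routing* $\phi$ that sends $\beta(v)$ along the default lineage of $v$ at level $1$, for each $v\neq o$.

An attempt consists of *rounds*. A round builds a *candidate* $\phi'$, starting from zero and treating the levels $j=1,\dots,J$ in turn. While level $j$ is treated, let $\beta_j$ be $\beta$ minus the divergence of the parts of $\phi'$ at levels below $j$. It is supported on $V_j$. We maintain the flow

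$$\mathcal R=\sum_v\beta_j(v)Q_v$$

at level $j$, updating it whenever a flow $Q_v$ changes.

The level has a clock $\tau$ that runs from $0$ to $1$. As the clock advances by $d\tau$, the flow $\mathcal R\,d\tau$ is added to $\phi'$, and the *load* of each live spring $f$ grows by $\lambda_f|\mathcal R_f|\,d\tau$. Loads start at zero when the level is begun and when a spring is created. The *quota* is

$$q_j=\frac{\Theta w^j}{\ell^5k}.$$

```
procedure Route
begin
  if (the stage is new, or the attempt is to be abandoned) then
    begin a new attempt;
  else if (λ(R) > Θ/ℓ⁵) then {Drive}
    select at most one live spring, f with probability |φ_f|/(2Θδ_f);
    for the selected spring, z_f := z_f + sign(φ_f) δ_f;
  else {Advance}
    advance τ to the first multiple of 1/N at which
      τ = 1 or some live spring has load at least q_j;
    if (τ < 1) then retire the springs with load at least q_j;
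    else
      purify the part of φ' at level j;
      if (j < J) then begin level j+1;
      else φ := φ'; Θ := Θ/2; begin a new round;
    end if
  end if
end
```

The part of $\phi'$ at level $j$ will satisfy

$$\lambda^0|\phi'_f|\le\ell q_j\tag{6}$$

on every lineage, where $\lambda^0$ is the original length. Call a lineage *saturated* if equality holds.

To *purify* this part, contract the current pivots and drop the flow on loops. Then insert the unsaturated lineages that carry flow into a forest, one at a time. Whenever a cycle appears, send flow around it in a direction that does not increase $\lambda(\phi')$, until some lineage has zero flow or is saturated, and remove such lineages from the forest. Dynamic trees [21] support linking, cutting, and addition, summation and minimization along a path in $O(\log n)$ amortized operations each. So purification is near-linear in the number of lineages that carry flow.

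Purification preserves (6) and the divergence at nonpivots. Hence $\beta_{j+1}$ is supported on $V_{j+1}$. In particular $\beta_{J+1}=0$, and a completed candidate has divergence $\beta$.

**Lemma 5.1** *Whenever Drive or Advance is executed, $\operatorname{div}\phi=\beta$, $\lambda(\phi)\le\Theta$ and $\lambda(\phi')\le\Theta/2$. In one attempt, the retirements made by Advance have total weight at most $\ell^2k$. Route takes $\ell^{O(1)}$ expected time per Drive, and $\ell^{O(1)}(Y+\sum_{\text{stages}}k)$ time otherwise.*

**Proof:** The clock runs only while $\lambda(\mathcal R)\le\Theta/\ell^5$. One tick adds at most $\Theta/(\ell^5N)\le q_j$ to a load, so no load exceeds $2q_j$. The $i$th member of a lineage therefore contributes at most $2q_j/(i\lambda^0)$ to $|\phi'_f|$. Summing over $i\le N$ proves (6).

Advancing the clocks adds at most $J\Theta/\ell^5$ to $\lambda(\phi')$ during a round. A retirement at level $i$ adds $\lambda^0|\phi'_f|\le\ell q_i=\Theta w^i/(\ell^4k)$. Until the attempt is abandoned, retirements thus add at most $\Theta/\ell$ in total. So the length of this candidate stays below half of the budget of its round, even after it becomes the current routing. The initial routing has length at most $\|\beta\|_1N^4\le N^{16}$ at all times. This proves the first statement.

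Since $\beta$ is a nonzero integer vector, $\Theta\ge\lambda(\phi)\ge N^{-7-J}$. An attempt therefore has at most $\ell$ rounds. The total load at a level is at most $\Theta/\ell^5$, so Advance retires at most $k/w^j$ springs at level $j$. Summing over levels and rounds proves the second statement.

After purification, at most $\Theta/(\ell q_j)\le\ell^5k$ lineages are saturated. The other lineages that carry flow form a forest in the contracted graph. Each edge of this forest at $*$ leads to a different leaf. Such a leaf is in the support of $\beta_j$ or is an end of a saturated lineage. The support of $\beta_{j+1}$ thus exceeds that of $\beta_j$ by at most $3\ell^5k$ nodes, and all these supports have size $\ell^{O(1)}k$.

Beginning a level therefore takes $\ell^{O(1)}k$ time, and each later change of a flow $Q_v$ takes $\ell^{O(1)}$ time. Flows and loads are stored as linear functions of $\tau$, with a heap for the times at which quotas are reached. Each Advance retires a spring or finishes a level. The probabilities for Drive are stored in a balanced tree.

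Each abandoned attempt accounts for retirements of weight at least $\ell^3k$. Hence

$$\sum_{\text{attempts}}k\le\sum_{\text{stages}}k+Y/\ell^3,\tag{7}$$

and the time bound follows. ■

All flows constructed here are dyadic, and their denominators grow by a factor of $2^{O(\ell)}$ per level. They have $\ell^{O(1)}$ bits.

## 6 Correctness and complexity

A merger is *wrong* if its arc is not in $F^*$. For the analysis, stop the run when it terminates, when it fails, or when it is about to make a wrong merger. All totals below are taken at this bounded stopping time. Define

$$\Phi=\sum_{a\in A}\bar c_ay_a+\sum_{f\text{ live or retired}}\bar c_fz_f+\frac12\sum_{f\text{ live}}\lambda_f^2z_f^2 .$$

Initially $\Phi=0$. Its derivative with respect to a live $z_f$ is $\bar g_f=\bar c_f+\lambda_f^2z_f$. For a circulation, $\bar g(\xi)=g(\xi)$.

**Lemma 6.1** *Given the history of the run, a Drive decreases $\Phi$ by at least $1$ in expectation.*

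**Proof:** Extend $F^*$ to a spanning tree of the network. Let $\psi$ be the flow on this tree with divergence $\beta$, placed on the current gauges.

The fundamental cut of an unmerged tree arc $a$ splits no branch, either now or at the start of the stage. By (1),

$$|\psi_a-N^{11}x^*_a/\Delta|\le2n .$$

The excess of each branch leaves it along unmerged arcs in $x^*$, and the stage has not ended. So $\sum_{a\notin T}x^*_a\ge\Delta/4$. Writing $\lambda_a$ for the length of the gauge of $a$, which is at least $N^{-3}$ for $a\notin T$, we get

$$\Lambda:=\sum_{a\notin T}\lambda_aN^{11}x^*_a/\Delta\ \ge\ N^8/4 .$$

The system is at rest. The gauge of an unmerged arc of $F^*$ has $\bar c_a=0$, and so $\bar g_a\le-24\gamma\lambda_a$. Every gauge has length and $|\bar g_a|$ at most $N^5$. For a merged arc these quantities are at most $S_0N^{-6}$, and $|\psi_a|\le2N^{11}$.

The rounding errors and the merged arcs therefore contribute at most

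$$2n^2N^5+2nS_0N^5\le4N^6\le\Lambda/10$$

to each of $\lambda(\psi)$ and $\bar g(\psi)$. Thus

$$\lambda(\psi)\le1.1\Lambda,\qquad\bar g(\psi)\le-24\gamma\Lambda+\Lambda/10 .$$

Apply Lemma 4.4(ii) to $\psi$ minus the parts of $\phi'$ below the current level $j$. This flow has divergence $\beta_j$. Because Drive is executed,

$$\Theta/\ell^5<\lambda(\mathcal R)\le2\big(\lambda(\psi)+\Theta/2\big)/\ell^6 .$$

It follows that $\Lambda\ge\Theta$.

Now apply Lemma 4.4(i) to the circulation $\phi-\psi$:

$$\bar g(\phi)\le\bar g(\psi)+8\gamma\big(\lambda(\psi)+\Theta\big)\le-15\gamma\Lambda+8\gamma\Theta\le-7\gamma\Theta .$$

The selection probabilities in Drive sum to at most $\lambda(\phi)/\Theta\le1$, and the expected change of $z$ is $\phi/(2\Theta)$. The second-order term is at most $1/2$. The expected change of $\Phi$ is therefore at most $\bar g(\phi)/(2\Theta)+1/2\le-1$. ■

**Lemma 6.2** *There are at most $64S_0Y_0$ Feeds, and*

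$$\mathbb E\Big[\tfrac12\sum_a\bar c_ay_a+\#\text{Pushes}+\#\text{Drives}+\sum_{f\text{ broken}}\tfrac12\sigma_f^2\Big]\le2^{11}\gamma S_0\,\mathbb EY_0+16 .$$

**Proof:** A Feed on the $i$th member of a lineage adds at least $1/(2i\lambda^0)$ to $y_a$. A lineage with $i$ members is thus fed at most $64S_0i$ times, which gives the first statement.

The operations affect $\Phi$ as follows.

- A Feed leaves the sum of the linear terms unchanged. It raises $\Phi$ by at most $24\gamma+1/2\le32\gamma$.
- A Push changes $\Phi$ by at most $-4\lambda_f\delta_f+\frac12(\lambda_f\delta_f)^2\le-1$.
- A Break lowers $\Phi$ by at least $\sigma_f^2/2$.
- Other retirements do not raise $\Phi$, and creating a spring does not change it.

Together with Lemma 6.1, this gives

$$\mathbb E\Big[\Phi+\#\text{Pushes}+\#\text{Drives}+\sum_{f\text{ broken}}\tfrac12\sigma_f^2\Big]\le2^{11}\gamma S_0\,\mathbb EY_0 .\tag{8}$$

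It remains to bound $\Phi$ from below. Let $\Omega$ be the total exposure of all springs ever created. Since $|z_f|\le2\kappa_f$,

$$\Phi\ge\sum_a\bar c_ay_a-2\Omega .$$

Let $\Omega_p$ be the exposure of the purchased originals, and $\Omega_d$ that of the originals created directly. The successors in a lineage have total capacity at most $(\ln N)/\ell\le1$ times that of the original. So $\Omega\le2(\Omega_d+\Omega_p)$. Each spring is retired at most once, and Lemma 3.1(ii) gives $\mathbb E\Omega_p\le\mathbb E\Omega/4$. Hence $\mathbb E\Omega\le4\,\mathbb E\Omega_d$.

The first gauges and the default springs have length $N^3$, strength at most $N$, and reduced cost of magnitude at most $2N$. Their total exposure is at most $2$. A later gauge of an unmerged arc has capacity $2S_0/\lambda^0$, and is created after $y_a$ has grown by at least $32S_0/\lambda^0$. A gauge created at a merger has exposure zero, because the merger is not wrong. Therefore

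$$\Omega_d\le2+\tfrac1{16}\sum_a\bar c_ay_a .$$

Thus $\mathbb E\Phi\ge\frac12\mathbb E\sum_a\bar c_ay_a-16$. Substituting this in (8) completes the proof. ■

**Theorem 6.1** *If the transshipment problem has a unique optimal solution, then with probability at least $3/4$ the merger algorithm outputs it within $O(m\log^{O(1)}N)$ time.*

**Proof:** The retirements counted in $K$ are made by Break or by Advance.

A Break at level $j$ has $\sigma_f^2\ge S_j^2/\ell^6=S_0^2w^j/\ell^6$. By Lemma 6.2, the expected weight of all Breaks is at most

$$\frac{2\ell^6}{S_0^2}\big(2^{11}\gamma S_0\,\mathbb EY+16\big)\le\frac{2^{12}}\ell\,\mathbb EY+1 .$$

By Lemma 5.1 and (7), the retirements made by Advance have weight at most $\ell^2\sum_{\text{stages}}k+Y/\ell$. Inserting both bounds and (2) into Lemma 4.5 gives

$$\mathbb EY\le\frac{24\cdot2^{13}+199}{\ell}\,\mathbb EY+m\ell^{O(1)} .$$

The coefficient is less than $1/2$, and $Y$ is bounded. So $\mathbb EY\le m\ell^{O(1)}$.

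By Lemma 6.2, the expected numbers of Feeds, Pushes and Drives are $m\ell^{O(1)}$, and so is $\mathbb E\sum_a\bar c_ay_a$. We store the values $g(Z_f)$ and lists of the operations that apply. By Lemma 4.5, each of these steps then takes $\ell^{O(1)}$ expected time. With Lemmas 4.5 and 5.1, the expected total time is $m\ell^{O(1)}$.

We next bound the probability of stopping without termination. Recall that $m\ell^{O(1)}\le N^{3/4}$.

1. At a merger, $y_a\ge N^3$. At a wrong merger, Lemma 2.2 then gives $\bar c_ay_a\ge N^2$. Only a wrong merger can close a cycle.
2. By (3), a promotion to $V_{J+1}$ requires $Y_J\ge h/3$, and thus $Y\ge w^J\ge N$.
3. Reaching step $N$ requires at least $N-1$ units of time.

By Markov's inequality, each of these events has probability at most $1/100$. The probability of exceeding ten times the bound on the expected time is at most $1/10$.

Otherwise the algorithm terminates in time, with $T\subseteq F^*$ and with zero total supply in every branch. The fundamental cut of an arc of $F^*\setminus T$ would then have zero supply, although the arc has positive flow in $x^*$. So $T=F^*$, and the output is $x^*$. ■

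We now return to the original network.

**Theorem 6.2** *On a network with $n$ nodes, $m$ arcs and arbitrary real capacities and supplies, a basic maximum preflow can be found by a randomized algorithm in $O(m\log^{O(1)}n)$ expected time. The same bound holds for a maximum flow and a minimum cut. The answer is always correct. The input numbers are only added, subtracted and compared, and every number formed from them is an integer combination of them with polynomially bounded coefficients.*

**Proof:** Assume that the total supply is positive. Give all arcs cost $0$. For each $i\ne t$, add an *excess arc* $(i,t)$ with cost $1$ and capacity twice the total supply. Give $t$ a demand equal to the total supply. The minimum cost flows of this network correspond to the maximum preflows.

Apply Lemma 2.1 and run the merger algorithm, cutting it off at the time bound of Theorem 6.1. Here $N=n^{O(1)}$. Accept the output if it is a preflow and no node with positive excess can reach $t$ in the residual network. Otherwise repeat with fresh random bits.

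The test takes linear time. It certifies optimality, because the nodes that reach $t$ then form the sink side of a saturated cut and retain no excess. Each trial is accepted with probability at least $\frac78\cdot\frac34>\frac12$.

The output is supported on a forest of the transshipment network. So the arcs strictly between their bounds, including the excess arcs with positive flow, form a forest. Deleting the excess arcs shows that the preflow is basic.

For the maximum flow problem, give the source a supply equal to its outgoing capacity. The maximum preflow yields a minimum cut and the maximum flow value. Solving again with this value as the supply yields a maximum flow, as in [13].

The input numbers are used only to form supplies and excesses, to compute $\beta$ by long division to $O(\log N)$ bits, and to compute and test the flow on $T$. This proves the last statement. ■

**Theorem 6.3** *A feasible minimum cost flow problem with finite real capacities, real supplies and integer costs of magnitude at most $C$, where $C\ge1$, can be solved with probability at least $1-1/m$ in $O(m\log^{O(1)}(mC))$ time.*

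**Proof:** Apply Lemma 2.1 and Theorem 6.1 in $O(\log m)$ independent trials, each with the time cutoff. Return the cheapest feasible output. Its cost is computed by doubling and addition. ■

## 7 Conclusions

The maximum preflow, maximum flow and minimum cut problems can be solved in strongly polynomial expected time within a polylogarithmic factor of the input size. Two features of the algorithm keep the losses of its levels from multiplying. The number of springs that a level purchases depends only weakly on the number of requests it receives. Also, the energy released when a spring breaks grows faster with the level than the price of replacing it.

The lottery and the perturbation both use randomization, and we have not obtained a deterministic bound of this order. We also do not know whether a selection rule for the pseudoflow algorithm itself can attain it.
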